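# μ-Calculus Verification of State-Bounded Relational Multiagent Systems: An Exact Characterization of the Data Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which data types can be used in state-bounded relational multiagent systems (RMASs) without losing decidability of verification. Dense orders are known to preserve decidability, and the successor relation to destroy it. We give a necessary and sufficient condition, valid for any finite collection of data types with finitely many rigid relations, including relations across types. Verification against first-order μ-calculus is decidable if and only if the data have a decidable first-order theory and realize, for every $k$, only finitely many $k$-variable types. Under this condition, quantification across states may be unrestricted and the state bound need not be known. Moreover, one computable finite abstraction serves all properties that track only persisting objects and use a given finite set of constants. When the condition fails, a fixed propositional property is undecidable for single-agent systems. The condition covers data that are not ω-categorical, but for a linear order with finitely many unary predicates and constants it is equivalent to ω-categoricity. We also exhibit a data type over which state-bounded verification is decidable for CTL\* and undecidable for the μ-calculus.

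## 1 Introduction

We study the role of data types in *relational multiagent systems* (RMASs), the framework introduced by Calvanese, Delzanno, and Montali (2015). The agents of an RMAS own relational databases, update them upon exchanging messages, and obtain new data objects from external services. Objects are typed, and types come with rigid relations such as orders. An RMAS is *state-bounded* if the number of objects stored at any one time is bounded, although a run may meet infinitely many of them.

Decidability for state-bounded systems was first obtained for objects that can only be tested for equality (Belardinelli, Lomuscio, and Patrizi 2012; Bagheri Hariri et al. 2013; Montali, Calvanese, and De Giacomo 2014). The main theorem of Calvanese, Delzanno, and Montali (2015) extends it to non-interacting dense orders, for a first-order μ-calculus that tracks an object only while it persists. They also show that the successor relation makes reachability undecidable.

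Later work removed the persistence restriction for equality (Calvanese et al. 2018), and established decidability of μ-calculi over orbit-finite models with equality or a dense order (Klin and Łełyk 2019). The underlying fixpoint computations are known to terminate over every ω-categorical structure with a decidable theory (see Bojańczyk 2019). Felli, Montali, and Winkler (2022) give a sufficient criterion for finite-trace CTL\* verification with arithmetic. On the negative side, branching-time model checking and games are undecidable over discrete orders (Čerāns 1994; Mayr and Totzke 2016; Exibard, Filiot, and Khalimov 2021). These results concern particular domains or give sufficient conditions only.

Our main result locates the border exactly. Call the data *compact* if, for every $k$, formulas with $k$ variables separate tuples into only finitely many classes. We prove that μ-calculus verification of state-bounded RMASs is decidable *if and only if* the data are compact and have a decidable first-order theory (Theorem 5.1). The positive direction allows interacting types, unrestricted quantification across states, and data that are not ω-categorical. The negative direction applies to every remaining choice of data, and needs one agent and one fixed propositional property. Hence, whenever verification is decidable over some data types, the persistence-preserving fragment can be decided by finite abstraction. We then classify the linear orders (Theorem 5.9), and show that the fixed property cannot be replaced by any CTL\* property (Theorem 5.10).

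The notion of compactness comes from finite model theory. For classes of finite structures, its failure is equivalent to the existence of unbounded inductions (McColm 1990; Kolaitis and Vardi 1992; Dawar, Lindell, and Weinstein 1996). Such inductions interpret initial segments of arithmetic through the stage comparison theorem of Moschovakis (1974); see Bhaskar and Kruckman (2021). Finite convergence of fixpoints over infinite universes was studied by Dudakov (2015). Our lower bound carries these ideas over to RMASs on a fixed infinite structure.

## 2 Relational Multiagent Systems

We recall the framework of Calvanese, Delzanno, and Montali (2015), generalized so that rigid relations may connect different types.

### 2.1 Data Types and Their Profiles

A *data universe* $\mathfrak U$ is a many-sorted structure with:

1. finitely many *data types*, which are disjoint infinite sets of objects;
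2. finitely many *rigid relations*, including equality on each type;
3. a decidable, possibly infinite set of typed constants, each denoting an object.

Two types hold agent names and specification names. They carry equality only, and have infinitely many constants, denoting distinct objects. A *data formula* is a first-order formula in the vocabulary of $\mathfrak U$, and $\mathrm{Th}(\mathfrak U)$ is the set of true data sentences. A *facet* is a type restricted by a quantifier-free data formula in one variable. All variables, tuples and assignments respect types.

Let $V_k$ contain $k$ variables of each type. Two valuations of $V_k$ have the same *$k$-profile* if they satisfy the same constant-free data formulas whose variables, free or bound, all lie in $V_k$. Profiles are usually called $k$-variable types; we rename them to avoid a clash with data types. The universe is *compact* if it has finitely many $k$-profiles for every $k$.

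The *width* of a formula is the largest number of free variables of any of its subformulas. Substituting variables or constants for free variables does not increase it.

**Lemma 2.1.** *Let $\mathfrak U$ be compact. For every $K$, finite set $C$ of constants, and tuple $\vec x$, there are only finitely many inequivalent data formulas $\varphi(\vec x)$ of width at most $K$ with constants in $C$.*

*Proof.* Replace the constants by new free variables, and let $k=K+|C|+|\vec x|$. Rename the free variables into $V_k$, drop vacuous quantifiers, and rename the bound variables into $V_k$ from the outside in. This is possible because fewer than $k$ variables are free in any subformula $\exists y\,\psi$. The resulting formula defines a union of $k$-profiles, and there are finitely many such unions. ∎

Suppose that no rigid relation mixes types. Pushing quantifiers through disjunctive normal forms then turns each data formula, effectively and without new variables, into a Boolean combination of single-type formulas. In this case, compactness and decidability of the theory can be checked type by type.

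**Example 2.1.** By the Ryll-Nardzewski theorem, an ω-categorical theory has finitely many inequivalent formulas in each finite set of variables. Its models are therefore compact. This covers pure sets and dense orders. The theory of a dense order is decidable when its constants can be effectively compared with each other and with the endpoints, if any. ∎

**Example 2.2.** Every type whose only rigid relation besides equality is an equivalence relation is compact. Call two valuations of $V_k$ *similar* if they satisfy the same constant-free atomic formulas, and give each variable classes of the same size, counting up to $k$. Reassigning one variable on either side can be matched on the other:

- An object held by another variable is matched by its counterpart.
- A new object in the class of another variable is matched inside the corresponding class, which is large enough.
- An object in an unused class is matched in an unused class of the same truncated size. One exists because both sides use equally many such classes.

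By induction on formulas, similar valuations have the same $k$-profile.

For instance, take binary strings with the relation "same length" and a constant for each string. This structure is automatic, so its theory is decidable (Khoussainov and Nerode 1995). It is compact, but it is not ω-categorical even without the constants, since it has classes of infinitely many finite sizes. ∎

### 2.2 Agent Specifications

An *RMAS* $\mathcal X$ on $\mathfrak U$ has finitely many services, messages, and agent specifications. It also has a finite set $C$ of constants, the *initial data domain*, which includes all constants that it mentions. Service inputs and outputs, message payloads, action parameters, and database columns are typed by facets. A specification has a name and finitely many of the following components:

- Database relations, including a unary relation $\mathit{MyName}$, with first-order constraints and an initial database over $C$.
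- *Communicative rules* $Q(t,\vec x)$ **enables** $M(\vec x)$ **to** $t$.
- *Actions* $\alpha(\vec p)$, each a finite set of effects $Q(\vec p,\vec x)\rightsquigarrow \mathbf{add}\,A,\ \mathbf{del}\,D$. Here $A$ and $D$ are finite sets of facts over $\vec p$, $\vec x$ and constants, and $A$ may also contain service calls on these.
- *Update rules* **on** $M(\vec x)$ **to** $t$ **if** $Q$ **then** $\alpha(\vec y)$, called on-send rules, and likewise with **from**, called on-receive rules. The variables $\vec y$ and the free variables of $Q$ are among $\vec x,t$.

Queries $Q$ are first-order formulas over the database relations and the rigid relations. Their answers range over the objects in the database, the constants of the query, and the actual parameters. We let quantifiers range over whole types, which subsumes the usual domain-independent queries. The RMASs in our lower bounds use only the latter.

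The *institutional agent* $\mathsf{inst}$ keeps a *registry* of the active agents and their specifications. We assume that its constraints keep the registry consistent: $\mathsf{inst}$ is registered, and each registered agent has exactly one specification of $\mathcal X$.

### 2.3 Execution Semantics

A *state* $s$ is a finite set of located facts $R(\vec d)@a$, meaning that $R(\vec d)$ is in the database of $a$. Its registry must be consistent and must list every location $a$. We write $\mathrm{adom}(s)$ for the set of objects occurring in $s$. In the initial state $s_0$, every initially registered agent has its initial database and its name. A *step* proceeds as follows.

1. Pick a registered agent $a$ and an answer to one of its communicative rules. The payload must respect its facets, and the target $a'$ must be registered.
2. Collect the actions of the matching on-send rules of $a$ and on-receive rules of $a'$ whose conditions hold and whose parameters respect their facets.
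3. Evaluate all their effects on the respective current databases, and perform the deletions and then the additions.
4. If some resulting service call violates its input facets, no step takes place. Otherwise, replace each distinct call by an arbitrary object of its output facet. Results in different steps are unrelated.
5. Each agent involved keeps its new database if it satisfies the facets and constraints, and reverts to the old one otherwise.
6. Drop the agents that left the registry, and initialize those that entered it.

The transition system $\Upsilon_{\mathcal X}$ consists of the states reachable from $s_0$. The RMAS is *$b$-bounded* if $|\mathrm{adom}(s)|\le b$ for all these states, and *state-bounded* if it is $b$-bounded for some $b$. Since $\mathsf{inst}$ lists all agents, this is equivalent to bounding each database separately.

## 3 Modeling with RMASs

We show that a single agent can play the evaluation game of an inductive definition over $\mathfrak U$. As an intermediate model we use *register programs*.

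A register program has finitely many typed registers and finitely many locations. One location $\ell_0$ is initial, and each location carries a set of propositional *flags*. There are finitely many edges $(\ell,\gamma,\rho,\ell')$, where $\gamma$ is a quantifier-free data formula on the registers, and $\rho$ maps each register to a register of the same type or to the symbol "?".

Such an edge leads from $(\ell,v)$ to $(\ell',v')$ if $v\models\gamma$ and $v'(x)=v(\rho(x))$ whenever $\rho(x)\neq{?}$. An additional initial state $\mathit{start}$ has no flags, and its successors are all the pairs $(\ell_0,v)$.

**Theorem 3.1.** *From a register program one can compute a state-bounded RMAS, with $\mathsf{inst}$ as its only agent, whose transition system is isomorphic to the reachable part of that of the program.*

*Proof.* Besides $\mathit{MyName}$ and the registry, which never change, $\mathsf{inst}$ has a unary relation $\mathit{Reg}_x$ for each register, a nullary relation $\mathit{At}_\ell$ for each location, and a nullary relation for each flag. For each register $x$, a nullary service $f_x$ returns arbitrary objects of the type of $x$. An edge $e=(\ell,\gamma,\rho,\ell')$ yields the rule

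$$\mathit{MyName}(t)\wedge \mathit{At}_\ell\wedge\exists\vec x\,\Big(\bigwedge_x \mathit{Reg}_x(x)\wedge\gamma\Big)\ \ \textbf{enables}\ \ M_e()\ \ \textbf{to}\ \ t .$$

An unconditional on-send rule for $M_e$ triggers an action that replaces $\mathit{At}_\ell$ and the flags of $\ell$ by $\mathit{At}_{\ell'}$ and the flags of $\ell'$. For every register $x$, the action also has the effects

$$
\begin{array}{ll}
\mathit{Reg}_x(z)\rightsquigarrow\mathbf{del}\{\mathit{Reg}_x(z)\}, &\\
\mathit{Reg}_{\rho(x)}(z)\rightsquigarrow\mathbf{add}\{\mathit{Reg}_x(z)\} &\text{if }\rho(x)\ne{?},\\
\mathsf{true}\rightsquigarrow\mathbf{add}\{\mathit{Reg}_x(f_x())\} &\text{if }\rho(x)={?}.
\end{array}
$$

Initially the $\mathit{Reg}_x$ are empty and a nullary relation $\mathit{At}_{\mathit{start}}$ holds. One more message, enabled by $\mathit{At}_{\mathit{start}}$, fills all registers through the services and moves to $\ell_0$. From then on each $\mathit{Reg}_x$ holds exactly one object, and the steps are exactly the moves of the program. ∎

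We call the RMASs obtained in this way *register RMASs*.

### 3.1 Inductive Definitions

An *inductive definition* consists of finitely many rules $P_j(\vec x_j)\Leftarrow\varphi_j(\vec x_j)$, one for each predicate $P_j$, and a goal sentence $\varphi_0$. All these formulas are built with $\wedge,\vee,\exists,\forall$ from quantifier-free data formulas and from atoms $P_j(\vec y)$ with variable arguments. The *least solution* is the least interpretation of the $P_j$ that satisfies all the implications. It satisfies their converses too. The definition is *true* if $\varphi_0$ holds in the least solution.

Consider programs with the two flags $\mathit{Goal}$ and $\mathit{Univ}$. Their *winning region* is the least set $W$ that contains all $\mathit{Goal}$ states, all non-$\mathit{Univ}$ states with some successor in $W$, and all $\mathit{Univ}$ states whose successors all lie in $W$.

**Lemma 3.2.** *From an inductive definition one can compute a register program, with the variables of the definition as registers, such that the definition is true iff $\mathit{start}\in W$.*

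*Proof.* The locations are the occurrences of subformulas, with $\varphi_0$ initial, and one extra location flagged $\mathit{Goal}$. Maximal quantifier-free data formulas are not decomposed. The other conjunctions and the universal formulas are flagged $\mathit{Univ}$. The edges are the following, where registers not mentioned keep their values:

- from a conjunction or disjunction to each of its components;
- from $\exists x\,\psi$ or $\forall x\,\psi$ to $\psi$, with $\rho(x)={?}$;
- from $P_j(\vec y)$ to $\varphi_j$, copying $\vec y$ to $\vec x_j$;
- from a quantifier-free data formula $\gamma$ to the $\mathit{Goal}$ location, with guard $\gamma$.

Leave $\mathit{start}$ aside. Let $Y$ consist of the $\mathit{Goal}$ states and the pairs $(\psi,v)$ such that $\psi$ holds at $v$ in the least solution. The set $Y$ is closed under the three clauses defining $W$, so $W\subseteq Y$.

Conversely, interpret $P_j$ as the set of tuples $\vec d$ such that $(\varphi_j,v)\in W$ for all $v$ with $v(\vec x_j)=\vec d$. By induction on $\psi$, if $\psi$ holds at $v$ in this interpretation, then $(\psi,v)\in W$. Taking $\psi=\varphi_j$ shows that the interpretation satisfies all rules, so it contains the least solution. By positivity, $Y\subseteq W$.

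Finally, $\mathit{start}\in W$ iff $(\varphi_0,v)\in W$ for some $v$, that is, iff the definition is true. ∎

## 4 Verification

We now fix the properties to be verified, and the notion of abstraction.

**The logic $\mu\mathcal L^@$.** Formulas are generated by

$$\Phi::=R(\vec t)@t\mid\gamma\mid\mathrm{live}(t)\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z(\vec t)\mid[\mu Z(\vec x).\Phi](\vec t).$$

Here terms are variables or constants, and $\gamma$ is an atomic data formula. In a fixpoint, $Z$ occurs under an even number of negations, and $\vec x$ includes all free individual variables of $\Phi$.

A formula denotes a set of pairs of a state and an assignment, and $Z$ ranges over sets of pairs of a state and a tuple. The atom $\mathrm{live}(t)$ holds in $s$ if the value of $t$ lies in $\mathrm{adom}(s)$. Quantifiers range over whole types. The modality $\langle-\rangle$ moves to some successor and keeps the assignment, and $[-]$ is its dual. The customary $\mu Z.\Phi$ is the case in which $Z$ is always applied to the free variables $\vec x$ of the fixpoint formula.

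The *persistence-preserving* fragment $\mu\mathcal L_p^@$ allows quantifiers only in the form $\exists x.\,\mathrm{live}(x)\wedge\Phi$. It allows modalities only in the forms $\mathrm{live}(\vec x)\wedge\langle-\rangle\Phi$ and $\mathrm{live}(\vec x)\wedge[-]\Phi$, where $\vec x$ lists the free individual variables of $\Phi$. With queries evaluated on the active domain, the logic of Calvanese, Delzanno, and Montali (2015) lies in this fragment.

For closed $\Phi$, we write $\Upsilon_{\mathcal X}\models\Phi$ if $\Phi$ holds in $s_0$. Enlarging $C$ does not change $\Upsilon_{\mathcal X}$, so we assume that $C$ contains the constants of $\Phi$.

**Example 4.1.** With flags read at $\mathsf{inst}$, the winning region is defined by the propositional $\mu\mathcal L^@_p$ property

$$\mathit{Win}=\mu Z.\ \mathit{Goal}\vee(\neg\mathit{Univ}\wedge\langle-\rangle Z)\vee(\mathit{Univ}\wedge[-]Z).\qquad∎$$

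**Faithful abstractions.** An *abstraction* of $\mathcal X$ is a finite transition system with a finite typed domain in which the constants of $C$ are interpreted. Each state interprets the located relations, and also the rigid relations other than equality, which may now vary from state to state. The abstraction is *faithful* if it satisfies the same closed $\mu\mathcal L_p^@$ properties with constants in $C$ as $\Upsilon_{\mathcal X}$.

Checking a property on an abstraction is conventional finite-state model checking. It suffices to expand the quantifiers over the domain, and to use one propositional fixpoint variable for each tuple.

## 5 Decidability of Verification

The *verification problem* asks whether $\Upsilon_{\mathcal X}\models\Phi$, given $\mathcal X$ and a closed $\Phi$. It is *decidable over state-bounded RMASs* if some algorithm halts with the right answer whenever $\mathcal X$ is state-bounded. No bound is supplied.

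**Theorem 5.1.** *For every data universe $\mathfrak U$, the following are equivalent.*

1. *$\mathfrak U$ is compact and $\mathrm{Th}(\mathfrak U)$ is decidable.*
2. *Verification of $\mu\mathcal L^@$ is decidable over state-bounded RMASs on $\mathfrak U$.*
3. *Verification of $\mu\mathcal L_p^@$ is decidable over state-bounded RMASs on $\mathfrak U$.*
4. *Verification of the single property $\mathit{Win}$ is decidable over register RMASs on $\mathfrak U$.*
5. *Some algorithm computes a faithful abstraction from each state-bounded RMAS on $\mathfrak U$.*

*Moreover, whether or not $\mathrm{Th}(\mathfrak U)$ is decidable, all state-bounded RMASs on $\mathfrak U$ have faithful abstractions if and only if $\mathfrak U$ is compact.*

The implications (2)⇒(3), (5)⇒(3), and (3)⇒(4) are immediate. A data sentence in negation normal form is an inductive definition without rules. Hence, by Lemma 3.2 and Theorem 3.1, (4) implies that $\mathrm{Th}(\mathfrak U)$ is decidable. Theorem 5.2 below shows that (4) also implies compactness, and Theorem 5.4 shows that (1) implies (2) and (5). The same two theorems give the last claim.

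### 5.1 RMASs over Non-Compact Universes

We first show that a counter can be extracted from any failure of compactness.

**Theorem 5.2.** *Let $\mathfrak U$ be non-compact.*

*(a) The halting problem of two-counter machines reduces to verification of $\mathit{Win}$ over register RMASs on $\mathfrak U$, with a number of registers that depends only on $\mathfrak U$.*

*(b) Some register RMAS on $\mathfrak U$ has no faithful abstraction.*

Fix $k$ such that there are infinitely many $k$-profiles. We regard a pair $p=(u,v)$ of valuations of $V_k$ as one tuple of objects. Its *rank* $|p|$ is the least quantifier rank of a constant-free formula over $V_k$ that distinguishes $u$ from $v$, or $\infty$ if there is none. A pair of rank $n$ will represent the number $n$. Since there are finitely many rigid relations, $|p|=0$ is expressed by a quantifier-free data formula $\mathit{Diff}(p)$.

For a condition $\psi$ on pairs, put

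$$\mathsf S(p,p').\psi(p')\ :=\ \bigvee_{x\in V_k}\Big(\exists y\forall z\ \psi(u[x/y],v[x/z])\ \vee\ \exists z\forall y\ \psi(u[x/y],v[x/z])\Big),$$

where $y,z$ have the type of $x$. Let $\mathsf D(p,p')$ be the dual operator, obtained by exchanging $\vee$ with $\wedge$ and $\exists$ with $\forall$. They describe one round of the pebble game, for Spoiler and for Duplicator respectively. Both are monotone. If $\mathsf S(p,p').\psi$ and $\mathsf D(p,p').\psi'$ hold, then some $p'$ satisfies both $\psi$ and $\psi'$.

The pebble game theorem (Barwise 1977; Immerman 1982) states that, for $n\in\mathbb N$,

$$|p|\le n+1\quad\text{iff}\quad \mathit{Diff}(p)\ \vee\ \mathsf S(p,p').\,|p'|\le n.\tag{1}$$

*Every natural number is a rank.* Suppose that no pair has rank $n+1$. By (1) and induction, no pair has a finite rank above $n$. Profiles are then determined by formulas of quantifier rank at most $n$. Up to equivalence there are finitely many of these, contradicting the choice of $k$. Rank $0$ occurs too, by (1), because rank $1$ does.

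To compare ranks, we adapt the stage comparison construction of Moschovakis (1974):

$$
\begin{aligned}
\mathit{Le}(p,q)&\Leftarrow \mathit{Diff}(p)\vee\mathsf S(p,p').\mathit{Lt}(p',q),\\
\mathit{Lt}(p,q)&\Leftarrow \neg\mathit{Diff}(q)\wedge\mathsf D(q,q').\mathit{Le}(p,q'),\\
\mathit{Succ}(q,p)&\Leftarrow \mathit{Lt}(q,p)\wedge\mathsf S(p,p').\mathit{Le}(p',q).
\end{aligned}
$$

**Lemma 5.3.** *In the least solution, with $\infty+1=\infty$:*

*(i) $\mathit{Le}(p,q)$ implies $|p|\le|q|$, and $\mathit{Lt}(p,q)$ implies $|p|+1\le|q|$;*

*(ii) both converses hold when $|p|$ is finite;*

*(iii) if $|p|$ or $|q|$ is finite, then $\mathit{Succ}(q,p)$ holds iff $|p|=|q|+1$.*

*Proof.* (i) It suffices to check that the two numerical relations satisfy the first two rules. This is trivial if $|q|=\infty$, so let $|q|=n$ be finite.

For the first rule, $\mathit{Diff}(p)$ gives $|p|=0\le n$. If instead $\mathsf S(p,p').\,|p'|+1\le n$, then $n\ge1$, and (1) gives $|p|\le n$. For the second rule, $\neg\mathit{Diff}(q)$ gives $n\ge1$, and (1) gives $\mathsf S(q,q').\,|q'|\le n-1$. Together with $\mathsf D(q,q').\,|p|\le|q'|$, this yields some $q'$ with $|p|\le|q'|\le n-1$.

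(ii) We use induction on $n=|p|$. Suppose $n\le|q|$. If $n=0$, then $\mathit{Diff}(p)$ holds. Otherwise $\mathsf S(p,p').\,|p'|\le n-1$, and each $p'$ of rank at most $n-1$ satisfies $\mathit{Lt}(p',q)$ by the induction hypothesis. In both cases $\mathit{Le}(p,q)$ holds.

Now suppose $n+1\le|q|$. Then $\neg\mathit{Diff}(q)$ and $\mathsf D(q,q').\,n\le|q'|$ hold. The latter is trivial for $n=0$, and otherwise follows by negating (1). By the previous paragraph, $\mathsf D(q,q').\mathit{Le}(p,q')$ holds, and hence so does $\mathit{Lt}(p,q)$.

(iii) If $\mathit{Succ}(q,p)$ holds, then (i) gives $|q|+1\le|p|$, so $|q|$ is finite. It also gives $\mathsf S(p,p').\,|p'|\le|q|$, so $|p|\le|q|+1$ by (1). Conversely, if $|p|=|q|+1$, then both ranks are finite, and the two conjuncts follow from (1) and (ii). ∎

*Proof of Theorem 5.2.* (a) It is undecidable whether a two-counter machine halts when started at instruction 1 with both counters zero (Minsky 1967). Given a machine, we add a predicate $H_i(p_1,p_2)$ for each instruction $i$.

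If $i$ increments the first counter and jumps to $j$, its rule is

$$H_i(p_1,p_2)\Leftarrow\exists p\,\big(\mathit{Succ}(p_1,p)\wedge H_j(p,p_2)\big).$$

If $i$ jumps to $j$ when the first counter is zero, and otherwise decrements it and jumps to $j'$, its rule is

$$H_i(p_1,p_2)\Leftarrow\big(\mathit{Diff}(p_1)\wedge H_j(p_1,p_2)\big)\vee\exists p\,\big(\mathit{Succ}(p,p_1)\wedge H_{j'}(p,p_2)\big).$$

The second counter is treated symmetrically, and a halting instruction has the rule $H_i(p_1,p_2)\Leftarrow\mathsf{true}$. The goal is $\exists p\,(\mathit{Diff}(p)\wedge H_1(p,p))$.

We claim that, for pairs of finite rank, $H_i(p_1,p_2)$ holds iff the machine halts from $(i,|p_1|,|p_2|)$. The "if" direction follows by induction on the length of the run, using Lemma 5.3(iii) and the fact that every number is a rank. For "only if", consider the relations "if both ranks are finite, then the machine halts from $(i,|p_1|,|p_2|)$". By Lemma 5.3(iii) they satisfy the rules for the $H_i$, so they contain the least solution.

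Thus the definition is true iff the machine halts, and Lemma 3.2 and Theorem 3.1 complete the reduction. All instructions reuse the same variables, so the number of registers is independent of the machine.

(b) Take the program whose registers and locations are both the elements of $V_k$. From every location, an unguarded edge leads to location $x$ and reassigns only register $x$, arbitrarily.

Translate each constant-free formula $\varphi$ over $V_k$ into a closed $\mu\mathcal L^@_p$ property $\varphi^*$. An atom becomes the query that tests it on the register contents, Boolean connectives are kept, and $(\exists x\,\psi)^*=\langle-\rangle(\mathit{At}_x\wedge\psi^*)$. By induction, $\varphi^*$ holds in $(\ell,v)$ iff $v\models\varphi$.

Given $N$, take $N$ valuations with distinct profiles, and finitely many formulas that separate them. Let $\chi_i$ be the conjunction of those formulas and negations that hold at the $i$-th valuation. The initial state satisfies every $\langle-\rangle\chi_i^*$, and the $\chi_i^*$ are propositionally incompatible. A faithful abstraction would therefore have at least $N$ states, for every $N$. ∎

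### 5.2 RMASs over Compact Universes

We now turn to the positive direction.

**Theorem 5.4.** *If $\mathfrak U$ is compact, every state-bounded RMAS on $\mathfrak U$ has a faithful abstraction. If $\mathrm{Th}(\mathfrak U)$ is also decidable, then such an abstraction can be computed, and verification of $\mu\mathcal L^@$ is decidable over state-bounded RMASs on $\mathfrak U$.*

The proof has four steps. We describe transitions by data formulas, take a finite quotient, show that it is faithful, and finally treat the full logic. All constructions are effective given $\mathrm{Th}(\mathfrak U)$. In particular, we may assume that distinct constants in $C$ denote distinct objects.

**Configurations.** The first step reuses a finite pool of names, in the spirit of the recycling technique of Bagheri Hariri et al. (2013). Fix $b\ge|\mathrm{adom}(s_0)|$, let $V=V_{2b+|C|}$, and let $\vec x$ list $V$. Reserve a variable $x_c\in V$ for each $c\in C$. A valuation $v$ of $V$ is *admissible* if it is injective and $v(x_c)=c$ for all $c\in C$.

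A *template* is a set $T$ of located facts over at most $b$ variables of $V$ whose instance $T[v]$ is a state for admissible $v$. This does not depend on the choice of $v$, and there are finitely many templates. A *configuration* is a pair $(T,v)$ with $v$ admissible. Every state with at most $b$ objects has the form $T[v]$.

Let $\Lambda_b$ be the system of configurations in which $(T,v)\to(T',v')$ iff there is a step from $T[v]$ to $T'[v']$, and $v'$ agrees with $v$ on the variables of $T$. Its initial configuration is any one representing $s_0$. It has the following lifting property.

> **(L)** The successors of $(T,v)$ represent exactly the successors of $T[v]$ that have at most $b$ objects.

Indeed, given such a successor state, keep $v$ on the variables of $T$ and on the $x_c$. At least $b$ variables of each type remain, enough to name the new objects. Since types are infinite, the result extends to an admissible valuation.

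We say that $(T,v)$ *overflows* if $T[v]$ has a successor with more than $b$ objects.

**Lemma 5.5.** *For all templates $T,T'$, one can compute data formulas $\tau_{T,T'}(\vec x,\vec x')$ and $o_T(\vec x)$, with constants in $C$, that define the transitions of $\Lambda_b$ and the overflowing configurations. This does not require compactness.*

*Proof.* Let $V^T$ consist of the variables of $T$ and the $x_c$. Under an admissible $v$, they name the objects of $T[v]$ and $C$ without repetition. Hence senders, targets, payloads, action parameters, and query answers range over finitely many tuples from $V^T$.

A query of agent $a$, instantiated with such a tuple, becomes a data formula in $\vec x$. To obtain it, replace each atom $R(\vec t)$ by the disjunction of the equalities $\vec t=\vec y$ over the facts $R(\vec y)@a$ of $T$. Instantiated facet tests are already data formulas.

Split into cases according to the truth values of these finitely many formulas and the choice made in item 1 of a step. Each case determines the deletions, the additions, and finitely many service calls. Introduce variables $\vec z$ for the results of the calls, and split further according to the equalities among $\vec z$ and $V^T$. The new databases are now explicit sets of facts over variables. Their facet tests and constraints become data formulas as before, and we split according to their truth values too.

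Each final case in which a step occurs is described by a data formula $g(\vec x,\vec z)$, in which we include the output facets of the calls. The case yields an explicit set $S$ of located facts, with a known number of objects. The statement that $S$ equals $T'$, read over $\vec x'$, is a Boolean combination $\eta$ of equalities.

Let $\tau_{T,T'}$ say that $\vec x$ and $\vec x'$ are admissible, that they agree on the variables of $T$, and that $\exists\vec z\,(g\wedge\eta)$ holds in some case. Let $o_T$ say that $\vec x$ is admissible and that $\exists\vec z\,g$ holds in some case where $S$ has more than $b$ objects. ∎

**The finite quotient.** Label $(T,v)$ by the following structure with domain $V$. Its located facts are those of $T$, the constant $c$ denotes $x_c$, and a rigid relation holds of $\vec y$ iff it holds of $v(\vec y)$ in $\mathfrak U$. There are finitely many labels.

**Lemma 5.6.** *If $\mathfrak U$ is compact, then $\Lambda_b$ has a bisimulation with finitely many classes that respects labels and overflow. Its quotient $\Theta_b$ is computable given $\mathrm{Th}(\mathfrak U)$.*

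*Proof.* We use symbolic partition refinement (see Henzinger, Majumdar, and Raskin 2005). A *block* is a nonempty set of configurations with a common template $T$, described by a data formula $\chi(\vec x)$. Start with the partition by label and overflow. Choose $K\ge2|V|$ at least as large as the widths of its formulas and of all the $\tau_{T,T'}$.

Given blocks $(T,\chi)$ and $(T',\chi')$, the formula

$$\exists\vec x'\,\big(\tau_{T,T'}(\vec x,\vec x')\wedge\chi'(\vec x')\big)$$

defines the configurations with template $T$ that have a successor in the second block. If it holds for some but not all members of the first block, split that block accordingly.

Every formula produced has width at most $K$ and constants in $C$. By Lemma 2.1, only finitely many sets can occur as blocks, so the process stops. The final partition is a bisimulation. All tests, including those that determine the edges of the quotient, are data sentences. ∎

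By (L), $\mathcal X$ is $b$-bounded iff no overflowing block is reachable in $\Theta_b$. So if $\mathcal X$ is state-bounded, we can find a bound by trying successive values of $b$. From now on $b$ is such a bound.

**Lemma 5.7.** *$\Theta_b$ is a faithful abstraction of $\mathcal X$.*

*Proof.* The systems $\Theta_b$ and $\Lambda_b$ are bisimilar and their labels share the domain $V$, so they satisfy the same properties. It remains to compare the reachable part of $\Lambda_b$ with $\Upsilon_{\mathcal X}$. For a set $E$ of pairs of a state and a tuple of objects, put

$$E^\flat=\{((T,v),\vec y)\ :\ \vec y\text{ is a tuple over }V\text{ and }(T[v],v(\vec y))\in E\}.$$

We show the following by induction on $\Phi\in\mu\mathcal L^@_p$. If $\Phi$ denotes $E$ in $\Upsilon_{\mathcal X}$, then it denotes $E^\flat$ in $\Lambda_b$, provided that $\flat$ is also applied to the values of its free predicate variables.

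For atoms, this follows from the injectivity of $v$ and the definition of labels. Boolean connectives commute with $\flat$. For a guarded quantifier, $v$ is a bijection between the variables of $T$ and $\mathrm{adom}(T[v])$.

For a guarded modality, the guard holds on both sides or on neither. If it holds, the values $\vec y$ of the free variables are variables of $T$. Then $v'(\vec y)=v(\vec y)$ in every successor $(T',v')$, and the claim follows from (L) and the induction hypothesis.

For a fixpoint, the approximants correspond under $\flat$ at every ordinal, by the induction hypothesis and because $\flat$ commutes with unions. ∎

**Unrestricted quantification.** An object that is no longer stored may still be compared with later ones, so for the full logic we compute with formulas directly.

**Lemma 5.8.** *If $\mathfrak U$ is compact and $\mathrm{Th}(\mathfrak U)$ is decidable, then $\Upsilon_{\mathcal X}\models\Phi$ is decidable for $b$-bounded $\mathcal X$ and closed $\Phi\in\mu\mathcal L^@$.*

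*Proof.* We evaluate $\Phi$ on the system of all states with at most $b$ objects. Its part reachable from $s_0$ is $\Upsilon_{\mathcal X}$, so this gives the right answer at $s_0$. Let $\Phi$ have $r$ individual variables, chosen disjoint from $\vec x$ and $\vec x'$. Let $K\ge2|V|+r$ bound the widths of all the $\tau_{T,T'}$.

A set $E$ of pairs $(s,\vec d)$ is *represented* by a family $(\varphi_T(\vec x,\vec u))_T$ of data formulas, of width at most $K$ and with constants in $C$, if for all configurations $(T,v)$ and all $\vec d$,

$$(T[v],\vec d)\in E\quad\text{iff}\quad\mathfrak U\models\varphi_T(v,\vec d).$$

By Lemma 2.1, only finitely many sets are representable for each $\vec u$. Equality of represented sets is decidable using $\mathrm{Th}(\mathfrak U)$.

By induction on a subformula, we compute a representation of its denotation from representations of its free predicate variables. Located atoms and $\mathrm{live}$ become disjunctions of equalities, and data atoms stay unchanged. Boolean connectives and $\exists$ act on each $\varphi_T$. Applying a predicate to terms is a substitution. By (L), the modality $\langle-\rangle$ turns $(\varphi_T)_T$ into the family whose $T$-component is

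$$\bigvee_{T'}\exists\vec x'\,\big(\tau_{T,T'}(\vec x,\vec x')\wedge\varphi_{T'}(\vec x',\vec u)\big).$$

None of these operations takes the width above $K$.

For a fixpoint, the induction hypothesis lets us compute the finite approximants one after another, starting from the empty set. They form an increasing chain of representable sets. Two consecutive ones therefore coincide, which we can detect, and this set is the least fixpoint.

Finally, we evaluate the representation of $\Phi$ at a configuration for $s_0$, using $\mathrm{Th}(\mathfrak U)$. ∎

This completes the proofs of Theorems 5.4 and 5.1.

### 5.3 Linearly Ordered RMASs

For ordered data, the criterion takes a form with no effectiveness condition.

**Theorem 5.9.** *Let $\mathfrak U$ consist of the two name types and finitely many non-interacting infinite linear orders, each with finitely many unary predicates and constants. Verification of $\mu\mathcal L^@$, or of $\mu\mathcal L^@_p$, is decidable over state-bounded RMASs on $\mathfrak U$ if and only if each of these expanded orders has an ω-categorical theory.*

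*Proof.* By Theorem 5.1 and Example 2.1, it suffices to show that a compact order $L$ of this kind has an ω-categorical and decidable theory. The argument follows the three-variable property of linear orders (Poizat 1982; Immerman and Kozen 1989).

By Lemma 2.1, the formulas in $x,y$ of width at most 3 define a finite Boolean algebra of relations on $L$. Let $\chi_1,\dots,\chi_m$ define its atoms. In $L$, each $\chi_i(x,y)$ implies either $\theta$ or $\neg\theta$, whenever $\theta(x,y)$ is an atomic formula or one of

$$\chi_j(x,x),\qquad\chi_j(y,y),\qquad\exists z\,\big(\chi_j(x,z)\wedge\chi_l(z,y)\big).$$

Let $\sigma$ be the sentence stating these finitely many implications, the axioms of linear orders, and that the $\chi_i$ are nonempty and partition the pairs. Call $i$ the *color* of a pair that satisfies $\chi_i$.

Given two models of $\sigma$, consider the nonempty finite increasing maps $d_1<\dots<d_n\mapsto e_1<\dots<e_n$ that preserve the colors of all pairs $(d_i,d_i)$ and $(d_i,d_{i+1})$. They preserve atomic formulas. One such map exists, because every color occurs in both models and colors decide $x=y$.

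Let $d_i<d<d_{i+1}$, and let $j,l$ be the colors of $(d_i,d)$ and $(d,d_{i+1})$. The color of $(d_i,d_{i+1})$ implies $\exists z\,(\chi_j(x,z)\wedge\chi_l(z,y))$, so there is a witness $e$ for $(e_i,e_{i+1})$. The colors $j$ and $l$ force $e_i<e<e_{i+1}$, and give $(e,e)$ the color of $(d,d)$. Hence the map extends by $d\mapsto e$. For $d<d_1$ or $d>d_n$, argue in the same way with $(d_1,d_1)$ or $(d_n,d_n)$. The other direction is symmetric.

These maps thus form a back-and-forth system. All models of $\sigma$ are elementarily equivalent, and the countable ones are isomorphic. So the theory of $L$ is ω-categorical. It is also complete and axiomatized by $\sigma$, hence decidable. ∎

Rosenstein (1969) showed that the countable ω-categorical linear orders are those generated from the one-point order by finite sums and shuffles, and that they are finitely axiomatizable. Up to elementary equivalence, the infinite ones among them are therefore exactly the pure orders that admit verification. They include non-dense orders such as the lexicographic product $\mathbb Q\times\{0,1\}$. Every infinite well-order gives undecidability, even with $<$ as its only relation besides equality.

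### 5.4 RMASs with Decidable CTL\* Verification

With the successor relation, plain reachability is already undecidable (Calvanese, Delzanno, and Montali 2015). We show that Theorem 5.2 admits no such strengthening. Here CTL\* has closed first-order queries as atoms, and deadlocked states are given a self-loop.

**Theorem 5.10.** *There is a data universe with a decidable theory, consisting of the name types and a graph with one unary predicate, on which verification over state-bounded RMASs is decidable for CTL\* and undecidable for $\mathit{Win}$.*

*Proof.* We build a countable undirected loop-free graph $G$ whose vertices have *levels* in $\mathbb N\cup\{\infty\}$. Two levels are *consecutive* if they are finite and differ by one. We require two properties:

- No edge joins consecutive levels.
- Let $U\subseteq F$ be finite sets of vertices, and let $\ell$ be a level that is not consecutive to the level of any vertex in $U$. Then some vertex outside $F$ has level $\ell$ and has exactly $U$ as its neighbors in $F$.

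Such a graph is obtained by meeting the countably many instances of the second property one at a time, each with a new vertex. Its rigid relations are equality, the edge relation $E$, and the set $P$ of vertices of level 0. It has no constants.

*The universe is not compact.* A vertex has no neighbor of finite level $n$ iff its own level is consecutive to $n$. Hence level $n$ is defined by $\varphi_n$, where $\varphi_{-1}=\mathsf{false}$, $\varphi_0=P$, and

$$\varphi_{n+1}(x)=\neg\varphi_{n-1}(x)\wedge\neg\exists y\,\big(E(x,y)\wedge\varphi_n(y)\big).$$

These are infinitely many inequivalent formulas of width at most 2. By Lemma 2.1 and Theorem 5.2, $\mathit{Win}$ is undecidable.

*Copying sequences.* The *$n$-diagram* of a sequence of objects records its equalities, its edges, and its levels, with levels above $n$ recorded as $\infty$. We regard the finitely many name constants in use as part of every sequence. A diagram is realized iff it is *consistent*, meaning that it describes a loop-free undirected graph with no edge between consecutive recorded levels. We claim:

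> **(C)** Let the finite tuples $\vec d$ and $\vec e$ have the same $(n+1)$-diagram. For every finite or infinite sequence $\vec d\,'$ there is $\vec e\,'$ such that $\vec d\vec d\,'$ and $\vec e\vec e\,'$ have the same $n$-diagram, and all vertices of $\vec e\,'$ outside $\vec e$ have levels in $\{0,\dots,n,\infty\}$.

We copy the objects in order. A repeated object receives its earlier copy, and a new name receives a new name. A new vertex $d$ receives a new vertex with the corresponding neighbors, whose level is the one recorded for $d$ in the $n$-diagram.

This could fail only if $d$ has a level $\ell\le n$ and some prescribed neighbor has a level consecutive to $\ell$, hence at most $n+1$. But that neighbor has the same level as its original, whether it belongs to $\vec e$ or was copied. The original is adjacent to $d$, which is impossible. This proves (C).

Call a relation *$n$-basic* if membership depends only on the $n$-diagram, and represent it by a finite list of diagrams. Atomic relations are 0-basic, and $n$-basic relations are $(n+1)$-basic and closed under Boolean operations. By (C), the projection of an $n$-basic relation is $(n+1)$-basic. It consists of the diagrams having a consistent extension that belongs to the relation. So every data formula can be effectively converted into a basic relation, and the theory is decidable.

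*Deciding CTL\*.* Consider $\Lambda_b$, with self-loops added at deadlocks. By Lemma 5.5, its transitions and overflow are basic for all templates, and so are closed queries. We show by induction that each CTL\* state formula defines a computable basic relation for each template.

The only nontrivial case is $\mathsf E\psi$. Choose $n$ such that the transitions and the maximal state subformulas of $\psi$ are $n$-basic. A path is a sequence of templates together with a sequence of objects. By (C), a path satisfying $\psi$ can be copied to any starting configuration with the same template and $(n+1)$-diagram. So $\mathsf E\psi$ is $(n+1)$-basic.

To compute it, let $G'$ be the subgraph on the levels $\{0,\dots,n+1,\infty\}$. Every consistent $(n+1)$-diagram is realized in $G'$. By (C) with $\vec e=\vec d$, a configuration over $G'$ that satisfies $\mathsf E\psi$ has a witness path over $G'$. In $G'$, the $(n+1)$-diagrams record exact levels, so every tuple realizes every consistent extension of its diagram. Having the same template and $(n+1)$-diagram is therefore a bisimulation on the configurations over $G'$. Its finite quotient is computed by listing consistent diagrams, and LTL model checking on this quotient decides $\mathsf E\psi$.

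In particular, reachability of an overflow is decidable, so we can find a state bound $b$ by search. For this $b$, (L) shows that the reachable part of $\Lambda_b$ is bisimilar to $\Upsilon_{\mathcal X}$. We then evaluate the given property at the initial configuration. ∎

## 6 Conclusion

For state-bounded RMASs, decidability of μ-calculus verification depends on exactly two features of the data: a decidable first-order theory, and finitely many $k$-profiles for each $k$. The same condition governs a single propositional property, the persistence-preserving logic, the logic with unrestricted quantification, and the computability of faithful abstractions. It cannot be weakened without restricting the systems or the properties further. We give no complexity bounds, since the cost depends on the theory of the data and on how fast the number of profiles grows.

From a foundational viewpoint, our criterion quantifies over all state-bounded systems on given data, whereas criteria such as that of Felli, Montali, and Winkler (2022) concern an individual system and property. The latter can thus still apply over non-compact data. Theorem 5.10 shows that the border for CTL\* lies strictly beyond the one for the μ-calculus, and we have not determined where.
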